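\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\oV}{\overline{V}}
\newcommand{\un}{\underline{n}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\gap}{\text{CCE-gap}}

\title{Multi-Agent V-Learning with Reward Delays: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Zhang, Zhang, Gu and Li on general-sum Markov games with bounded, heterogeneous reward delays. The theorem says that $K$ episodes of delay-adaptive V-learning yield a coarse correlated equilibrium up to error $\tilde{\mathcal O}(H^3\sqrt{S\T_K}/K+H^3\sqrt{SA/K})$, where $H$, $S$, $A$ and $\T_K$ measure the horizon, the states, the actions and the total delay. The new ingredient is a maximum principle for exponential weights under delay. The only probabilistic tools are the inequalities of Azuma--Hoeffding and Ville. We treat the update rules analyzed in the original paper, with unchanged parameters. Its printed pseudocode also contains a running minimum that its analysis omits, and we show that the theorem is false if this minimum is kept.
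\end{abstract}

\noindent\textbf{Keywords:} Delayed Feedback, Markov Games, V-Learning, Exponential Weights

\section{Introduction}

In applications of multi-agent reinforcement learning (MARL), such as recommendation or control over a network, an agent often learns what an action earned only long after taking it. The wait differs among agents, so at any moment they know different parts of their common past.

Without delays, V-learning finds a coarse correlated equilibrium (CCE) of a Markov game by running one adversarial bandit algorithm per agent, step and state \citep{jin21,song22,mao21}. \citet{zhang23} extended it to delayed rewards. Their algorithm, DA-MAVL, keeps the rate $1/\sqrt K$ under bounded delays, and this is their main theorem.

Their proof, the only one we know of, has eleven lemmas. Following \citet{gyorgy21}, it splits the bandit regret into four terms. It invokes a general regret theorem for one term, and expands another into a double sum of importance-weighted losses. It then introduces pessimistic estimates with their own bonuses, and adapts the summations of V-learning to delayed visit counts.

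\medskip\noindent\textbf{Our Contributions.} We prove the same theorem (Theorem~\ref{thm:main}) from two lemmas and elementary facts about the averaging weights. There are three simplifications.
\begin{itemize}
\item \emph{A maximum principle replaces the regret decomposition.} A delayed policy is far from the undelayed one only if the exponential-weights potential has recently grown a lot, and such growth lowers the regret. This gives a one-line recursion, with no double sum to control.
\item \emph{No pessimistic bonuses are needed.} We bound the output policy from below by its own Bellman recursion.
\item \emph{Delays are removed before summing.} One inequality moves every weighted average to the true visit count. The remaining summation is the usual one for undelayed learning.
\end{itemize}
The proof also saves a factor $\sqrt{\iota}$ in the delay term, where $\iota$ is the logarithmic factor. Section~\ref{sec:alg} specifies the algorithm, including two places where the original pseudocode and analysis differ. Related work, complete proofs and the counterexample are in the appendices.

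\section{Problem Setup \& Preliminary}

\subsection{Markov Games with Reward Delays}

There are $M$ agents, $K$ episodes of $H$ steps, and a set $\mathcal S$ of $S$ states. Agent $m$ has action set $\mathcal A_m$, and $A=\max_m|\mathcal A_m|$. We assume $A\ge2$, since otherwise no agent can deviate. Each episode starts at $s_1$. A joint action $\bm a$ in state $s$ at step $h$ pays agent $m$ the reward $r_{m,h}(s,\bm a)\in[0,1]$ and leads to a state drawn from $\mathbb P_h(\cdot|s,\bm a)$. The state and rewards in episode $k$ are written $s_h^k$ and $r^k_{m,h}$.

\medskip\noindent\textbf{Visits and delays:} Let $k_h^n(s)$ be the episode of the $n$-th visit of $(h,s)$, and let $N_h^k(s)$ be the number of its visits before episode $k$. The reward of the $n$-th visit reaches agent $m$ at the end of episode $k_h^n(s)+d^n_{m,h}(s)$.

\medskip\noindent\textbf{Usable visits:} Let $\un^k_{m,h}(s)$ be the largest $u\ge0$ such that the rewards of visits $1,\dots,u$ have all reached agent $m$ before episode $k$. These visits are called usable. The total delay is measured by
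\[
e^n_{m,h}(s)=\un_{m,h}^{k_h^n(s)}(s)+1,\qquad
\T^n_{m,h}(s)=\sum_{i=1}^n\big(i-e^i_{m,h}(s)\big),\qquad
\T_K=\max_{m,h}\sum_{s}\T_{m,h}^{\un^K_{m,h}(s)}(s).
\]

\subsection{Learning Objective - Coarse Correlated Equilibrium}

Policies may depend on the history and on shared randomness. Let $V^\pi_{m,h}(s)$ be the expected reward of agent $m$ from $(h,s)$ onward under a joint policy $\pi$. Let $V^{\dagger,\pi_{-m}}_{m,h}(s)$ be the most that agent $m$ can obtain against $\pi_{-m}$, using the history but not the shared randomness. The goal is to make the following quantity small:
\[
\gap(\pi)=\max_m\big(V^{\dagger,\pi_{-m}}_{m,1}-V^\pi_{m,1}\big)(s_1).
\]

\section{Delay-Adaptive Multi-Agent V-Learning}\label{sec:alg}

We recall DA-MAVL in closed form. Fix $\delta\in(0,1)$, let $\iota=\log(4MHSAK/\delta)$, and let $d=d_{max}$ be a bound on the delays. The weights are
\[
\alpha_n=\frac{H+1}{H+n},\qquad
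\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\qquad
w_i=\alpha_i\prod_{j=2}^i(1-\alpha_j)^{-1}.
\]
For a sequence $x=(x_i)$ we write $\av{x}{n}=\sum_{i=1}^n\alpha_n^ix_i$, so that $\av{x}{0}=0$.

\subsection{The Training Algorithm}

Fix $(m,h,s)$ and abbreviate $k_i=k_h^i(s)$ and $e_i=e^i_{m,h}(s)$. The step sizes and bonuses are
\[
D_n=nA+\T^n_{m,h}(s),\qquad
\eta_n=\sqrt{\iota/D_n},\qquad
\lambda_n=\eta_n/w_n,\qquad
\beta_n=\frac{2H^2}{n}\Big(6\sqrt{\iota D_n}+2d\iota\Big).
\]
\begin{itemize}
\item \emph{Value update.} Let $\oV^k_{m,H+1}=0$. The $i$-th visit produces the target $y_i=r^{k_i}_{m,h}+\oV^{k_i}_{m,h+1}(s^{k_i}_{h+1})$. With $u=\un^k_{m,h}(s)$, the estimate is $H+1-h$ if $u=0$, and otherwise
\begin{equation}\label{eq:value}
\oV^k_{m,h}(s)=\min\big\{H+1-h,\ \av{y}{u}+\beta_u\big\}.
\end{equation}
\item \emph{Policy update.} At the $i$-th visit, agent $m$ draws its action $a_i$ from $p_i=\hat\pi^{k_i}_{m,h}(\cdot|s)$, independently of the other agents. With $\ell_i=1-y_i/H\in[0,1]$, this distribution is given by
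\begin{equation}\label{eq:policy}
p_i(a)\propto e^{-\lambda_iL_{e_i}(a)},\qquad
L_i=\sum_{j<i}w_j\hat\ell_j,\qquad
\hat\ell_j(a)=\frac{\ell_j\,\I\{a=a_j\}}{p_j(a)+\eta_j}.
\end{equation}
\end{itemize}
Both rules involve only usable rewards. The agent evaluates \eqref{eq:value} only at the state it visits. The formula nevertheless defines $\oV^k_{m,h}$ at every state, as a function of the episodes before $k$.

\medskip\noindent\textbf{Discussions - Relation to the printed pseudocode.} Rules \eqref{eq:value} and \eqref{eq:policy} are the ones analyzed in Appendix~E of \citet{zhang23}, where the cap $H+1-h$ is left implicit. Their pseudocode differs from their analysis in two places.

First, the line that computes $p_i$ is printed inside the loop over newly usable visits. Their analysis computes it at every visit, and so do we.

Second, the printed minimum in \eqref{eq:value} also includes the previous estimate, whereas their proof of optimism treats the estimate as the current average plus the bonus. This running minimum has to be omitted. Appendix~\ref{app:counter} shows that with it the theorem fails even without delays.

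\subsection{Execution of the Output Policy}

The output policy $\pi$ depends on counters $\nu_h^k(s)$. The agents draw a shared index $k$ uniformly from $\{1,\dots,K\}$. At each step $h$, in state $s$, they proceed as follows.
\begin{enumerate}
\item Put $\nu=\nu_h^k(s)$ and draw a shared $i\in\{1,\dots,\nu\}$ with probability $\alpha_\nu^i$.
\item Replace $k$ by $k_h^i(s)$. Each agent $m$ then plays $\hat\pi^k_{m,h}(\cdot|s)$.
\end{enumerate}
If $\nu=0$, they finish the episode in an arbitrary fixed way. We write $\pi_h^k$ for this procedure started at step $h$ with index $k$. DA-MAVL takes $\nu_h^k(s)=\max_m\un^k_{m,h}(s)$.

\section{Performance Guarantee and Proof Sketch}

\begin{assumption}\label{ass}
Every delay $d^n_{m,h}(s)$ is at most $d$.
\end{assumption}

When episode $k$ starts, only rewards from the last $d$ episodes can be missing. Hence
\begin{equation}\label{eq:lag}
N_h^k(s)-d\le \un^k_{m,h}(s)\le N_h^k(s).
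\end{equation}
Call the counters \emph{admissible} if each $\nu_h^k(s)$ lies in
\[
I_h^k(s)=\big\{n\in\mathbb Z_{\ge0}:\ N_h^k(s)-d-1\le n\le N_h^k(s)\big\}.
\]
The counters of DA-MAVL are admissible by \eqref{eq:lag}.\footnote{The extra $-1$ covers an implementation that refreshes $\un^k_{m,h}(s)$ only when $(h,s)$ is visited. One may also define $\T_K$ with those counts, because Step Three uses $\T_K$ only to bound bonuses at visited states.} So are the visit counts $N_h^k(s)$, which every agent knows. Below, $\lesssim$ hides an absolute constant.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$ and $K\ge1$, and train with \eqref{eq:value} and \eqref{eq:policy}. With probability at least $1-\delta$, every admissible choice of counters satisfies
\begin{equation}\label{eq:main}
\gap(\pi)\lesssim \frac{H^3\sqrt{S\T_K}}{K}\,\iota^{3/2}+H^3\sqrt{\frac{SA\iota}{K}}+\frac{H^3Sd\iota^2}{K}.
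\end{equation}
In particular, if $K\ge d^2S\iota^3$, then
$\gap(\pi)\lesssim H^3\sqrt{S\T_K/K^2}\,\iota^2+H^3\sqrt{SA\iota/K}$.
\end{theorem}

The last sentence is Theorem~1 of \citet{zhang23}.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

\noindent\textbf{STEP 1: Bound the regret by a maximum principle.} For fixed $(m,h,s)$, the mean target of action $a$ at the $i$-th visit is
\[
g_i(a)=\E\big[r_{m,h}(s,\bm a)+\oV^{k_i}_{m,h+1}(s')\big].
\]
Here $\bm a=(a,\bm a_{-m})$, and the expectation is over $\bm a_{-m}\sim\hat\pi^{k_i}_{-m,h}(\cdot|s)$ and $s'\sim\mathbb P_h(\cdot|s,\bm a)$.

\begin{lemma}\label{lem:regret}
With probability at least $1-3\delta/4$, for all $(m,h,s)$ and all $n\ge1$ such that the $n$-th visit of $(h,s)$ occurs,
\[
\max_{a\in\mathcal A_m}\av{g(a)}{n}-\av{y}{n}\le\frac{2H^2}{n}\Big(6\sqrt{\iota D_n}-1\Big).
\]
\end{lemma}

The proof follows the excess $Q_i$ of the cumulative loss over the potential, with a martingale subtracted. It shows that
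\[
Q_{i+1}\le(1-\eta_i)Q_i+\eta_iQ_{e_i}+2w_i\eta_i(D_i-D_{i-1}).
\]
An average of earlier values cannot set a new maximum, so only the last term accumulates.

\medskip\noindent\textbf{STEP 2: Bound the values of the output policy.} Let $U^k_{m,H+1}=0$, and define backward in $h$
\begin{equation}\label{eq:U}
U^k_{m,h}(s)=\min_{n\in I_h^k(s)}\av{z}{n},\qquad
z_i=\E\big[r_{m,h}(s,\bm a)+U^{k_i}_{m,h+1}(s')\big],
\end{equation}
where the expectation is over $\bm a\sim\hat\pi_h^{k_i}(\cdot|s)$ and $s'\sim\mathbb P_h(\cdot|s,\bm a)$. This is the Bellman recursion of $\pi_h^k$ with the least favorable counter. The function $U^k_{m,h}$ takes values in $[0,H+1-h]$ and is determined by the episodes before $k$.

\begin{lemma}\label{lem:values}
On the event of Lemma~\ref{lem:regret}, for all admissible counters and all $(m,h,s,k)$,
\[
V^{\dagger,\pi^k_{-m,h}}_{m,h}(s)\le\oV^k_{m,h}(s),\qquad V^{\pi_h^k}_{m,h}(s)\ge U^k_{m,h}(s).
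\]
\end{lemma}

\noindent\textbf{STEP 3: Sum the gaps.} We move the averages in $\oV$ and $U$ to the true visit count $N$, at a cost of order $H^2(d+1)/N$. The sum of $\oV-U$ over the episodes then obeys the recursion of undelayed V-learning.

\section{Conclusion}

The finite-delay guarantee for DA-MAVL follows from a maximum principle for the bandit regret and from the slow variation of the weighted averages. We have not treated the reward-skipping extension of \citet{zhang23}. Lemma~\ref{lem:regret} does not use Assumption~\ref{ass}, so it may be useful there as well.

\appendix

\section{Related Work}

\noindent\textbf{V-learning.} The algorithm, the theorem and the three-step outline are those of \citet{zhang23}. The form of the output policy and the optimism argument go back to \citet{bai20}, \citet{jin21} and \citet{song22}. The weights and the recursion with factor $1+1/H$ are due to \citet{jin18}. Exact Bellman recursions for the output policy also appear in full-information analyses such as \citet{cai24}.

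\medskip\noindent\textbf{Delays in games.} \citet{yang23} obtain better rates in Markov games with a batched algorithm, assuming i.i.d.\ delays of whole trajectories. \citet{bistritz22} study repeated games and bound expected weighted regret for delays fixed in advance. \citet{esposito26} allow adaptive delays with gradient feedback. These results concern other algorithms and feedback models.

\medskip\noindent\textbf{Delays in bandits.} Regret bounds in terms of total delay were proved by \citet{thune19} and \citet{zimmert20}. The result closest to Lemma~\ref{lem:regret} is the high-probability bound of \citet{gyorgy21}, which \citet{zhang23} adapt. It assumes delays fixed in advance and has an additive term in the largest delay.

In that argument, the coefficient of each loss estimate involves later actions. This needs extra justification in a Markov game, where an action can affect the times of later visits, and hence the indices $e_i$. Our proof only needs $e_i$ to be known before the $i$-th action is drawn.

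\medskip\noindent\textbf{Borrowed techniques.} The estimator $\hat\ell$ is from \citet{kocak14}, and the exponential moment bound \eqref{eq:neu} is from \citet{neu15}. Monotonicity of the potential in the learning rate is standard \citep[e.g.,][]{rooij14}. Bounding a delayed recursion through a maximum of past values is familiar from delayed optimization \citep[e.g.,][]{feyz14}. We have not seen the recursion \eqref{eq:rec} for bandit regret before.

\section{Notations and Basic Facts}

\noindent\textbf{Weights.} The definitions give $\sum_{i\le n}\alpha_n^i=1$ for $n\ge1$, $\alpha_n^i=\alpha_nw_i/w_n$, and $w_{n+1}/w_n=(H+n)/n$. Thus $w_n$ increases to infinity, and $\alpha_n/w_n=(1+1/H)(1/w_n-1/w_{n+1})$. Consequently
\begin{equation}\label{eq:weights}
\alpha_n^i\le\alpha_n\le\frac{2H}{n},\qquad \sum_{n\ge i}\alpha_n^i=1+\frac1H.
\end{equation}
For $0\le n'<n$, the average $\av{x}{n}$ is a convex combination of $\av{x}{n'}$ and $x_{n'+1},\dots,x_n$. The latter terms have total weight at most $2H(n-n')/n$. So for $x_i\in[0,H]$ and any $n\ge1$, $n'\ge0$,
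\begin{equation}\label{eq:shift}
|\av{x}{n}-\av{x}{n'}|\le\frac{2H^2|n-n'|}{\max\{n,n'\}}.
\end{equation}

\noindent\textbf{Conditioning.} For fixed $(m,h,s)$, let $\E_i$ denote expectation given everything that has happened before the actions of the $i$-th visit, including undelivered rewards. Then $e_i,\eta_i,p_i,L_i,g_i,z_i$ are known under $\E_i$. If there are fewer than $K$ visits, we append fictitious ones after training, with $e_i=i$ and zero loss for every action.

\medskip\noindent\textbf{Two inequalities.} \emph{Azuma--Hoeffding:} if martingale differences $\xi_1,\dots,\xi_n$ lie, given the past, in intervals of deterministic lengths $c_i$, then $\sum_i\xi_i>(t\sum_ic_i^2/2)^{1/2}$ has probability at most $e^{-t}$. \emph{Ville:} a nonnegative supermartingale started at $c$ ever reaches $t>0$ with probability at most $c/t$.

\section{Performance Guarantee for DA-MAVL}

\subsection{Step One: Proof of Lemma~\ref{lem:regret}}

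Fix $(m,h,s)$ and $n\le K$. Define
\[
Z_i(L)=\sum_{a\in\mathcal A_m}e^{-\lambda_iL(a)},\qquad
\Phi_i(L)=-\frac1{\lambda_i}\log\frac{Z_i(L)}{|\mathcal A_m|}.
\]
Since $\lambda_i$ decreases, Jensen's inequality shows that $\Phi_i(L)$ is nondecreasing in $i$. Our potential is $G_i=\Phi_i(L_i)$ for $i\le n$, and $G_{n+1}=\Phi_n(L_{n+1})$. Note that $G_1=0$.

\medskip\noindent\textbf{One visit.} For $i\le n$ let
\[
q_i(a)=\frac{e^{-\lambda_iL_i(a)}}{Z_i(L_{e_i})},\qquad
X_i=1-\frac{q_i(a_i)}{p_i(a_i)+2\eta_i},\qquad x_i=\E_iX_i.
\]
Because $L_i\ge L_{e_i}$, we have both $q_i(a)\le p_i(a)$ and $q_i(a)\le e^{-\lambda_iL_i(a)}/Z_i(L_i)$. The first bound gives $X_i,x_i\in[0,1]$. The second, together with $-\log t\ge1-t$ and $1-e^{-t}\ge t/(1+t)$, gives
\[
\lambda_i(G_{i+1}-G_i)\ge1-\frac{Z_i(L_{i+1})}{Z_i(L_i)}
\ge q_i(a_i)\big(1-e^{-\eta_i\hat\ell_i(a_i)}\big)
\ge\eta_i\ell_i(1-X_i).
\]
Hence
\begin{equation}\label{eq:gain}
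G_{i+1}-G_i\ge w_i(\ell_i-X_i).
\end{equation}
The mass of $q_i$ is controlled by the recent growth of the potential:
\[
\sum_aq_i(a)=e^{-\lambda_i(G_i-\Phi_i(L_{e_i}))}\ge1-\lambda_i(G_i-G_{e_i}).
\]
Using $q_i\le p_i$ once more,
\begin{equation}\label{eq:mean}
x_i=1-\sum_aq_i(a)+\sum_a\frac{2\eta_iq_i(a)}{p_i(a)+2\eta_i}
\le\lambda_i(G_i-G_{e_i})+2\eta_iA.
\end{equation}

\noindent\textbf{The maximum principle.} Let
\[
Q_i=\sum_{j<i}w_j(\ell_j-X_j+x_j)-G_i .
\]
Then $Q_1=0$, and \eqref{eq:gain} says that $Q_{i+1}\le Q_i+w_ix_i$. Each summand in $Q_i$ is at most $2w_i$, so
$G_i-G_{e_i}\le Q_{e_i}-Q_i+2w_i(i-e_i)$. Substitute this into \eqref{eq:mean}. With $D_0=0$ we have $D_i-D_{i-1}=A+i-e_i$, and therefore
\begin{equation}\label{eq:rec}
Q_{i+1}\le(1-\eta_i)Q_i+\eta_iQ_{e_i}+2w_i\eta_i(D_i-D_{i-1}).
\end{equation}
If $\eta_i\le1$, this implies $Q_{i+1}\le\max_{j\le i}Q_j+2w_i\eta_i(D_i-D_{i-1})$. If $\eta_i>1$, the same bound follows from $Q_{i+1}\le Q_i+w_i$. Thus, on every sample path,
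\begin{equation}\label{eq:Q}
Q_{n+1}\le2w_n\sqrt\iota\sum_{i=1}^n\frac{D_i-D_{i-1}}{\sqrt{D_i}}
\le2w_n\sqrt\iota\,\big(2\sqrt{D_n}-\sqrt{D_1}\big)
\le w_n\big(4\sqrt{\iota D_n}-1\big).
\end{equation}

\noindent\textbf{Concentration.} The variables $X_i$ do not depend on $n$. By Azuma--Hoeffding and $D_n\ge2n$, outside an event of probability $Ke^{-\iota}$ we have, for all $n\le K$,
\begin{equation}\label{eq:azuma}
\sum_{i\le n}w_i(X_i-x_i)\le w_n\sqrt{n\iota/2}\le\tfrac12w_n\sqrt{\iota D_n}.
\end{equation}
Next fix an action $a$, and let $\bar\ell_i(a)=\E_i[\ell_i\mid a_i=a]$. At a real visit this equals $1-g_i(a)/H$. For $t=2\eta_i\ell_i\I\{a_i=a\}/p_i(a)$ we have $2\eta_i\hat\ell_i(a)\le t/(1+t/2)\le\log(1+t)$, so
\begin{equation}\label{eq:neu}
\E_i\,e^{2\eta_i\hat\ell_i(a)}\le1+2\eta_i\bar\ell_i(a)\le e^{2\eta_i\bar\ell_i(a)}.
\end{equation}
Put $\lambda_0=\lambda_1$ and $W_n=\exp\big(2\lambda_n\sum_{i\le n}w_i(\hat\ell_i(a)-\bar\ell_i(a))\big)$. By \eqref{eq:neu},
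\[
\E_nW_n\le W_{n-1}^{\lambda_n/\lambda_{n-1}}\le W_{n-1}+1.
\]
So $(W_n+K-n)_{0\le n\le K}$ is a nonnegative supermartingale started at $K+1\le 2K$. By Ville's inequality, outside an event of probability $2Ke^{-\iota}$ we have $W_n\le e^\iota$ for all $n\le K$. Since $\iota/\lambda_n=w_n\sqrt{\iota D_n}$ and $\log A\le\iota$, it follows that
\begin{equation}\label{eq:G}
G_{n+1}\le L_{n+1}(a)+\frac{\log A}{\lambda_n}\le\sum_{i\le n}w_i\bar\ell_i(a)+\tfrac32w_n\sqrt{\iota D_n}.
\end{equation}

The left sides of \eqref{eq:Q}, \eqref{eq:azuma} and \eqref{eq:G} add up to $\sum_{i\le n}w_i\ell_i$. Hence
\[
\sum_{i\le n}w_i\big(\ell_i-\bar\ell_i(a)\big)\le w_n\big(6\sqrt{\iota D_n}-1\big).
\]
Multiplying by $H\alpha_n/w_n$ and using $\alpha_n\le2H/n$ gives the claimed inequality. Over all $(m,h,s)$ and $a$, the failure probability is at most $MHS(2A+1)Ke^{-\iota}\le3\delta/4$. \qed

\subsection{Step Two: Proof of Lemma~\ref{lem:values}}

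We use backward induction on $h$. All values vanish at step $H+1$. Write $u=\un^k_{m,h}(s)$ and $\nu=\nu_h^k(s)$. The definition of $\pi_h^k$ and the induction hypothesis give $V^{\pi_h^k}_{m,h}(s)\ge\av{z}{\nu}\ge U^k_{m,h}(s)$, also when $\nu=0$.

The other inequality is trivial if $\oV^k_{m,h}(s)=H+1-h$. Otherwise $u\ge1$ and $\oV^k_{m,h}(s)=\av{y}{u}+\beta_u<H$. As $\beta_u\ge2H^2(d+1)/u$, this forces $u>d+1$. Both $u$ and $\nu$ lie in $I_h^k(s)$, so $|\nu-u|\le d+1$ and $\nu\ge1$.

A deviating agent chooses its action at step $h$ without knowing the shared index $i$, and revealing $i$ afterwards can only help it. The induction hypothesis, \eqref{eq:shift} and Lemma~\ref{lem:regret} therefore give, in turn,
\[
V^{\dagger,\pi^k_{-m,h}}_{m,h}(s)\le\max_a\av{g(a)}{\nu}
\le\max_a\av{g(a)}{u}+\frac{2H^2(d+1)}{u}
\le\av{y}{u}+\frac{2H^2}{u}\big(6\sqrt{\iota D_u}+d\big).
\]
The right side is at most $\av{y}{u}+\beta_u=\oV^k_{m,h}(s)$. \qed

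\subsection{Step Three: Proof of Theorem~\ref{thm:main}}

For fixed $(m,h,s)$ let $\xi_i=r^{k_i}_{m,h}+U^{k_i}_{m,h+1}(s^{k_i}_{h+1})-z_i$, with $\xi_i=0$ at fictitious visits. These are martingale differences with conditional range at most $H$, and $\sum_i(\alpha_n^i)^2\le2H/n$. By Azuma--Hoeffding, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:xi}
\av{\xi}{n}\le\sqrt{H^3\iota/n}\qquad\text{for all $(m,h,s)$ and $1\le n\le K$.}
\end{equation}
Assume this event and that of Lemma~\ref{lem:regret}. Fix $m$, and put
\[
\Delta_h^k=\max\big\{0,\ (\oV^k_{m,h}-U^k_{m,h})(s_h^k)\big\},\qquad
T_h(s)=\T_{m,h}^{\un^K_{m,h}(s)}(s).
\]
We claim that for an absolute constant $c$, with $s=s_h^k$ and $N=N_h^k(s)$,
\begin{equation}\label{eq:one}
\Delta_h^k\le\sum_{i=1}^N\alpha_N^i\Delta_{h+1}^{k_i}
+cH^2\bigg(\sqrt{\frac{A\iota}{N+1}}+\frac{\sqrt{\iota T_h(s)}+d\iota}{N+1}\bigg).
\end{equation}
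If $N\le2d$, this follows from $\Delta_h^k\le H\le H(2d+1)/(N+1)$. If $N>2d$, then $u=\un^k_{m,h}(s)>N/2$ by \eqref{eq:lag}. Applying \eqref{eq:shift} to the averages in \eqref{eq:value} and \eqref{eq:U} gives
\[
(\oV^k_{m,h}-U^k_{m,h})(s)\le\av{y-z}{N}+\beta_u+\frac{2H^2(2d+1)}{N}.
\]
Here $y_i-z_i\le\Delta^{k_i}_{h+1}+\xi_i$, and in $\beta_u$ we have $D_u\le NA+T_h(s)$. Together with \eqref{eq:xi}, this proves \eqref{eq:one}, whose right side is nonnegative.

Now sum \eqref{eq:one} over $k$. By \eqref{eq:weights}, each $\Delta^{k'}_{h+1}$ receives total coefficient at most $1+1/H$. For each state, $N+1$ runs through $1,\dots,K_s$, where $\sum_sK_s=K$. We have $\sum_{j\le K}1/j\le\iota$, and Cauchy--Schwarz gives $\sum_s\sqrt{K_s}\le\sqrt{SK}$ and $\sum_s\sqrt{T_h(s)}\le\sqrt{S\T_K}$. Therefore
\[
\sum_k\Delta_h^k\le\Big(1+\frac1H\Big)\sum_k\Delta_{h+1}^k+cH^2B,\qquad
B=2\sqrt{SAK\iota}+\sqrt{S\T_K}\,\iota^{3/2}+Sd\iota^2.
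\]
Since $\Delta^k_{H+1}=0$ and $(1+1/H)^H\le3$, we obtain $\sum_k\Delta_1^k\le3cH^3B$.

The policy $\pi$ is the uniform mixture of the $\pi_1^k$, and revealing $k$ can only help a deviating agent. By Lemma~\ref{lem:values},
\[
\big(V^{\dagger,\pi_{-m}}_{m,1}-V^\pi_{m,1}\big)(s_1)\le\frac1K\sum_k\Delta_1^k\le\frac{3cH^3B}{K}
\]
for every $m$, which is \eqref{eq:main}. Finally, if $K\ge d^2S\iota^3$, then $Sd\iota^2/K\le\sqrt{S\iota/K}$. As $\iota\ge1$, the second statement follows. \qed

\section{Why the Running Minimum Must Be Omitted}\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It concerns the printed variant, in which the minimum in \eqref{eq:value} also includes the estimate from the previous visit. Lemma~\ref{lem:regret} still holds for this variant, because its proof only needs $\oV^k_{m,h+1}$ to lie in $[0,H-h]$ and to be determined by earlier episodes. What fails is optimism: an agent's value can rise as the other agents learn.

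\begin{proposition}
There is a game with $M=A=2$, $H=3$ and no delays in which, for $\delta=1/10$ and $K\to\infty$, the variant has $\gap(\pi)\ge1/10-o(1)$ with probability at least $2/5$.
\end{proposition}

The bound of Theorem~\ref{thm:main} tends to zero for this game, so it cannot hold for the variant.

\begin{proof}
The game is as follows, with all unlisted rewards equal to zero.
\begin{itemize}
\item At $s_1$, action $1$ of agent $1$ leads to state $\mathsf L$. Its action $2$ leads to $\mathsf L$ or $\mathsf R$ with equal probability.
\item At $\mathsf L$, the action $b\in\{1,2\}$ of agent $2$ leads to $\mathsf Z_b$, and agent $1$ earns $\I\{b=1\}$. At $\mathsf R$, agent $1$ earns $4/5$ and the next state is $\mathsf Z_1$.
\item At step $3$ both agents earn $1$, except that agent $2$ earns $9/10$ at $\mathsf Z_2$.
\end{itemize}
Here $\beta_n=108\sqrt{2\iota/n}$. Let $n_0=O(\log K)$ be the first $n$ with $\beta_n\le1/10$. All estimates at step $3$ equal $1$, except that agent $2$'s estimate at $\mathsf Z_2$ is $\min\{1,9/10+\beta_j\}$ after $j\ge1$ visits.

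We work on the event of Lemma~\ref{lem:regret} and on two events of probability $1-o(1)$ given by Azuma--Hoeffding. First, $\mathsf L$ is visited more than $K^{1/2}+1$ times in the first $K^{2/3}$ episodes. Second, uniformly in $n\ge K^{1/2}$, the averages $\av{\I\{b_i=2\}}{n}$ at $\mathsf L$ and $\av{y}{n}$ for agent $1$ at $s_1$ change by $o(1)$ when each term is replaced by its conditional mean.

\emph{Agent $2$ learns to play $b=1$.} At $\mathsf L$ it has $g_i(1)=1$ and $y_i\le1$. Moreover $y_i\le19/20$ at all but the first $4n_0$ plays of $b=2$. By Lemma~\ref{lem:regret}, $\av{\I\{b_i=2\}}{n}\le20\beta_n+4n_0\alpha_n$. So its policies at $\mathsf L$ satisfy $\av{p(2)}{n}=o(1)$ for $n\ge K^{1/2}$.

\emph{Agent $1$ keeps an outdated estimate.} During the first $n_0$ visits of $\mathsf L$, agent $2$'s target is $1$ for both actions. By symmetry, $\av{\I\{b_i=1\}}{n_0}\le1/2$ has unconditional probability at least $1/2-o(1)$. Assume this event too. After those visits, the running minimum keeps $\oV_{1,2}(\mathsf L)\le1/2+1+1/10=8/5$, while $\oV_{1,2}(\mathsf R)\ge9/5$ always. So at $s_1$ agent $1$ has $g_i(2)-g_i(1)\ge1/10$ for all $i>K^{2/3}$. For $n\ge K^{3/4}$ the earlier indices have total weight $o(1)$, and Lemma~\ref{lem:regret} gives $\av{p(1)}{n}=o(1)$ for agent $1$ at $s_1$.

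All these events hold together with probability at least $1/2-3\delta/4-o(1)$, which exceeds $2/5$ for large $K$. When $\pi$ is executed, with probability $1-o(1)$ the first counter is at least $K^{3/4}$ and the index drawn from it exceeds $K^{2/3}$. The counter at $\mathsf L$ is then at least $K^{1/2}$. So, up to probability $o(1)$, agent $1$ plays action $2$ and agent $2$ plays $b=1$ whenever $\mathsf L$ is reached. Agent $1$ earns $19/10+o(1)$ in expectation, whereas deviating to action $1$ earns $2-o(1)$.
\end{proof}

\end{document}
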